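# The space curve of the PGM-index: an entropy law for all errors at once

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a PGM-index is governed by $m(\varepsilon)$, the least number of segments that approximate the positions of the keys within an error $\varepsilon$. Known worst-case analyses fix $\varepsilon$ and then choose the dataset. A user who tunes the index proceeds in the opposite order. We therefore ask which curves $\varepsilon\mapsto m(\varepsilon)$ a single dataset can have, and we answer this question up to a constant factor.

Besides the known bound $m(\varepsilon)-1\le n/(2\varepsilon)$, every set of $n$ integers from a universe of size $U$ satisfies
$$\sum_{\varepsilon\ge1}(2\varepsilon-1)\,(m(\varepsilon)-1)^2\le n^2\ln(U/n).$$
There is no further constraint. For $U\ge64n$, every nonincreasing function that obeys the two inequalities is, within an absolute constant factor at every $\varepsilon$, the curve of some dataset.

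We also answer the question when space is counted in bits. For a prescribed error, $\Theta((n/\varepsilon)\log(U/n))$ bits are known to be necessary and sufficient. We design a compressed PGM-index that pays the factor $\log(U/n)$ only once in total over all the scales $\varepsilon=1,2,4,\dots$ On every dataset from a polynomial universe, it takes $O(n/\varepsilon)$ bits at 99% of the scales. A matching lower bound shows that its trade-off across scales is optimal for indexes built on any kind of model.

## 1. Introduction

A learned index locates a key in a sorted array by predicting its position and then searching around the prediction [15]. In the PGM-index of Ferragina and Vinciguerra [12], the predictor is a piecewise linear approximation (PLA-model) with a guaranteed error and as few segments as possible. Raising the error makes the index smaller and the final search longer.

In this paper we study the shape of that trade-off. Let $S=\{k_0<\dots<k_{n-1}\}$ be a set of $n\ge2$ keys from $[U]=\{0,\dots,U-1\}$, and let $\mathit{rank}(x)$ be the number of keys smaller than $x$.

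**Definition 1.** For an integer $\varepsilon\ge1$, let $m(\varepsilon)$ be the least number of ranges into which $\{k_0,\dots,U-1\}$ can be partitioned so that, on each range, $\mathit{rank}$ is within $\varepsilon$ of a line. We call the function $m$ the *space curve* of $S$.

The PGM-index takes $\Theta(m(\varepsilon))$ words. A horizontal segment serves $2\varepsilon+1$ of the at most $n+1$ values of $\mathit{rank}$, so, as in [12, Lemma 2],
$$m(\varepsilon)-1\le \frac{n}{2\varepsilon}.\tag{1}$$
This is the size of a B-tree with pages of $2\varepsilon$ keys, and for each $\varepsilon$ some dataset attains it up to a constant factor. It leaves open whether *one* dataset can be that hard for *every* $\varepsilon$ and, more generally, which functions are space curves.

**Background and related work.** The authors of [12] measure the space curves of three real datasets and find them far below (1). Lacking a sharper relation, they steer their multicriteria optimiser with a fitted power law. They also conjecture that some analogue of entropy identifies the datasets whose slopes are hard to compress. Abrar and Medvedev [1] study the number of segments empirically on genomic data.

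Improvements on (1) have relied on random models. Ferragina, Lillo and Vinciguerra [11] obtain $O(n/\varepsilon^2)$ segments for independent, identically distributed gaps of finite variance, and Chen and Zhang [5] give the exact constant for the optimal PLA-model.

As for bits, Ben Basat, Jo, Satti and Ugare [3] show that approximating $\mathit{rank}$ within $\varepsilon$ costs $\Theta((n/\varepsilon)\log(U/n))$ bits in the worst case. Ferragina and Lari [10] store a given PLA-model in nearly optimal space, which includes about $\log(U/m)$ bits per segment. Further lower bounds for learned indexes appear in [7, 16]. All these results consider one error or one model size at a time.

Several of our tools come from other fields. The taut string is a standard object in density estimation [8]. The convex duality behind Theorem 1 is known from total variation regularisation [14], and that theorem is a discrete form of entropy dissipation along the total variation flow [2]. Square-summable errors across scales are a familiar theme of approximation theory [9], and Theorem 3 is in the spirit of Bernstein's lethargy theorem. Our hard datasets are stopped multiplicative cascades [13]. Our index uses the adaptive halving of Birman and Solomjak [4], whose use in coding is developed in [6].

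**Our contribution.** We make no assumption on the distribution of the keys, and we proceed in four steps.

1. We relate PLA-models to an entropy $D\le\ln(U/n)$ of the gaps. The least variation of the log-slopes of a continuous model, integrated over all errors, is exactly $nD$ (Theorem 1).

2. We deduce a second inequality for the space curve (Theorem 2), and we prove that it is the only one besides (1) and monotonicity (Theorem 3).

3. We design the *Taut PGM-index*. For $\varepsilon=2^j$ it takes $O((n/\varepsilon)(v_j+\sqrt{v_j})+\log U)$ bits, where the numbers $v_j\ge0$ depend on the dataset and sum to at most $D$ (Theorem 4). Conversely, every way of dividing $\ln(U/n)$ among the scales is forced by some dataset, whatever the index (Theorem 5).

4. We derive tight worst-case bounds for a typical scale (Corollary 1). They improve on (1) by a factor of up to $\sqrt{\log n}$, and on the space of [3] by a factor between $\sqrt{\log n}$ and $\log n$.

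## 2. The slope variation

Put $k_n=U$. Let $g_i=k_{i+1}-k_i$ be the gaps, and let $\bar g=(U-k_0)/n$ be their mean. Define
$$D=\frac1n\sum_{i=0}^{n-1}\ln\frac{\bar g}{g_i}.$$
This is the relative entropy of picking a gap uniformly, with respect to picking it in proportion to its length. Since $g_i\ge1$, we have $0\le D\le\ln(U/n)$.

Let $F:[k_0,U]\to[0,n]$ interpolate the points $(k_i,i)$ linearly, so that $\mathit{rank}(x)=\lceil F(x)\rceil$. A *polyline* is a continuous, strictly increasing, piecewise linear function. Its *slope variation* is the sum, over its breakpoints, of the absolute change in the natural logarithm of the slope. A polyline and its inverse have the same slope variation.

**Definition 2.** For a real $s\ge0$, an *$s$-polyline* is a polyline $T$ with $T(k_0)=0$, $T(U)=n$ and $|T-F|\le s$. We denote by $V(s)$ the least slope variation of an $s$-polyline.

The function $V$ is nonincreasing and bounded by the slope variation of $F$.

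### 2.1 The taut string

Fix $s>0$. Consider the nondecreasing vectors $(y_0,\dots,y_n)$ with $y_0=0$, $y_n=n$ and $|y_i-i|\le s$. Over this compact set, minimise the convex function
$$\Phi(y)=\sum_{i=0}^{n-1}d_i\ln\frac{d_i\,\bar g}{g_i},\qquad d_i=y_{i+1}-y_i,$$
and call the minimum $H(s)$. At the minimiser every $d_i$ is positive, because otherwise $\Phi$ would have derivative $-\infty$ in the direction of the vector $(0,1,\dots,n)$.

Let $T_s$ be the $s$-polyline through the resulting points $(k_i,y_i)$, and let $\sigma_i=\ln(d_i/g_i)$ be its log-slopes. For $0<i<n$ we have $\partial\Phi/\partial y_i=\sigma_{i-1}-\sigma_i$, so optimality gives
$$\sigma_i>\sigma_{i-1}\ \Rightarrow\ y_i=i+s,\qquad\quad \sigma_i<\sigma_{i-1}\ \Rightarrow\ y_i=i-s.\tag{2}$$
Thus $T_s$ bends only where the tube $F\pm s$ forces it to. It is the *taut string* of that tube [8]. We also set $T_0=F$.

**Lemma 1.** *The polyline $T_s$ has slope variation $V(s)$, and its slopes lie in $[1/U,1]$.*

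*Proof.* Group consecutive pieces of equal slope into maximal runs. Call a run a peak if it is steeper than each neighbouring run, and a valley if it is flatter than each. Peaks and valleys alternate, and the slope variation of $T_s$ is the sum of the log-slope differences between consecutive ones.

Let $T$ be any $s$-polyline and let $[k_i,k_j]$ be a peak. By (2) and the conditions at $k_0$ and $U$, we have $T(k_i)\le y_i$ and $T(k_j)\ge y_j$. So $T$ is at least as steep as $T_s$ somewhere in the peak. Likewise, it is at least as flat somewhere in each valley. Hence its slope variation is at least that of $T_s$. The same comparison with $T=F$, whose slopes lie in $[1/U,1]$, gives the second claim. ∎

### 2.2 The entropy identity

**Theorem 1.** *Every set of $n$ keys satisfies $\displaystyle\int_0^\infty V(s)\,ds=nD$.*

*Proof.* Let $y$ and $y'$ be the minimisers for $s>0$ and $s'>0$, and write $\partial_i=\sigma_{i-1}-\sigma_i$. By (2) we have $\partial_i(i-y_i)=s|\partial_i|$, and by Lemma 1 we have $\sum_i|\partial_i|=V(s)$. Convexity then gives
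$$H(s')-H(s)\ \ge\ \sum_i\partial_i(y'_i-i)+\sum_i\partial_i(i-y_i)\ \ge\ (s-s')V(s).$$
Using this also with $s$ and $s'$ exchanged, we obtain for $s<s'$
$$(s'-s)V(s')\le H(s)-H(s')\le(s'-s)V(s).$$
Since $V$ is monotone, summing over finer and finer partitions yields $H(s)-H(s')=\int_s^{s'}V$.

As $s\to0$, the continuity of $\Phi$ gives $H(s)\to\Phi(0,1,\dots,n)=nD$. Moreover $\Phi\ge0$ by the log-sum inequality, with equality when $d_i=g_i/\bar g$. This choice is feasible for $s'\ge n$, so $H(s')=0$ there. ∎

Theorem 1 supplies a measure of the kind conjectured in [12], although for the variation of the slopes and not for the number of distinct ones. Its direction is worth noting. A large $D$ means that $\sum_i\log g_i$ is far below $n\log\bar g$, so keys that need strongly varying slopes at many scales have compressible gaps.

## 3. The space curve

### 3.1 The second inequality

We show that every segment of an optimal PLA-model, except the last, consumes some slope variation.

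**Lemma 2.** *If a polyline rises by $L$ on an interval and has slope variation $\theta$ in its interior, then it stays within vertical distance $L\theta/4$ of its chord on that interval.*

*Proof.* Take an interior point that has a fraction $p$ of the length and a fraction $q$ of the rise on its left. Its distance from the chord is $L|q-p|$. The mean slopes on its two sides differ by a factor of at most $e^\theta$, which means
$$\left|\ln\frac{q}{1-q}-\ln\frac{p}{1-p}\right|\le\theta.$$
The derivative of $\ln(t/(1-t))$ is at least 4, so $|q-p|\le\theta/4$. ∎

**Lemma 3.** *If $0\le s\le\varepsilon-\frac12$, then $8(\varepsilon-\frac12-s)(m(\varepsilon)-1)^2\le nV(s)$.*

*Proof.* Partition $\{k_0,\dots,U-1\}$ from left to right into maximal ranges that a line fits within $\varepsilon$. There are at least $m(\varepsilon)$ of them. Extend each range but the last by the next integer, so that no line fits it.

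By Helly's theorem in the plane of slopes and intercepts, the $r$th extended range contains three integers $x_r<x_r'<x_r''$ that no line fits. Then $\mathit{rank}(x_r')$ is more than $2\varepsilon$ away from the chord of $\mathit{rank}$ between $x_r$ and $x_r''$, since otherwise a vertical shift of that chord would fit all three.

The function $\mathit{rank}-T_s$ takes values in $[-s,s+1]$. Hence $T_s(x_r')$ is more than $2\varepsilon-2s-1$ away from the chord of $T_s$ on $[x_r,x_r'']$. Let $L_r$ and $\theta_r$ be the rise and the interior slope variation of $T_s$ on this interval. Lemma 2 gives $L_r\theta_r\ge8(\varepsilon-\frac12-s)$. The intervals have disjoint interiors, so by the Cauchy–Schwarz inequality
$$(m(\varepsilon)-1)\sqrt{8(\varepsilon-\tfrac12-s)}\ \le\ \sum_r\sqrt{L_r\theta_r}\ \le\ \sqrt{nV(s)}.\qquad∎$$

**Theorem 2.** *The space curve of every set of $n$ keys from $[U]$ satisfies*
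$$\sum_{\varepsilon\ge1}(2\varepsilon-1)\,(m(\varepsilon)-1)^2\ \le\ n^2D\ \le\ n^2\ln(U/n).$$

*Proof.* Integrate Lemma 3 over $s\in[(\varepsilon-1)/2,\ \varepsilon/2]$. The factor $8(\varepsilon-\frac12-s)$ integrates to $2\varepsilon-1$. These intervals tile $[0,\infty)$, so summing over $\varepsilon$ and applying Theorem 1 proves the claim. ∎

### 3.2 The cascade

Both of our lower bounds use the following construction. Assume $U\ge64n$. Let $N=2^K$ satisfy $n/2\le N<n$, and let $W=\lfloor U/2\rfloor$. Then $W/N\ge\frac{U-1}{2(n-1)}\ge \frac{U}{2n}$.

Take a complete binary tree with levels $0,\dots,K$. A node at level $\ell$ is responsible for $L_\ell=N/2^\ell$ consecutive keys and owns a half-open real interval. Its *gap* is the length of that interval divided by $L_\ell$. The root owns $[0,W)$.

Each level $\ell<K$ has two parameters, an integer $\lambda_\ell\ge0$ and a real $a_\ell\in[0,\frac12]$. A node at that level is *active* if its gap is at least $2^{\lambda_\ell+1}$. An active node makes two choices.

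- **Zoom.** It divides its interval into $2^{\lambda_\ell}$ equal parts and keeps one.
- **Tilt.** It splits the kept part between its children, giving the left child either the fraction $(1-a_\ell)/2$ or the fraction $(1+a_\ell)/2$.

Every other internal node is *inactive*. It ignores its choices and halves its interval. Consequently all gaps are at least 1.

The keys are the floors of the left endpoints of the $N$ leaf intervals, followed by $W,W+1,\dots,W+n-N-1$. These are $n$ distinct elements of $[U]$. Let $\Psi:[0,W]\to[0,N]$ be the continuous function that rises linearly by 1 across each leaf interval and is constant elsewhere. Its slope is at most 1, and
$$\mathit{rank}(x)=\lceil\Psi(x)\rceil\quad\text{for every integer }x\in[0,W].\tag{3}$$

The *nominal gap* of a node is the gap it would have if all internal nodes were active. A node is *safe* if it and all its ancestors have nominal gap at least 8. By induction from the root, the proper ancestors of a safe node are active, and its gap equals its nominal gap.

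**Lemma 4.** *Suppose that $\sum_\ell(\lambda_\ell+a_\ell^2)\le\frac18\ln(U/n)$. Then, whatever the choices, at least half of the nodes at each level $\ell<K$ are safe and active.*

*Proof.* Follow a uniformly random path from the root to a leaf, and let $X_\ell$ be the reciprocal of the nominal gap at level $\ell$. Given the path down to level $\ell$, the mean of $X_{\ell+1}$ is $X_\ell\cdot2^{\lambda_\ell}/(1-a_\ell^2)$. This factor lies between 1 and $\exp(\frac43(\lambda_\ell+a_\ell^2))$. So $X$ is a submartingale, and Doob's maximal inequality gives
$$\Pr\left[\max_\ell X_\ell>\tfrac18\right]\le8\,\mathbb E X_K\le8\cdot\frac{2n}{U}\left(\frac Un\right)^{1/6}=16\left(\frac nU\right)^{5/6}\le\frac12 .$$
Hence at least half of the leaves are safe. Their proper ancestors are safe and active. ∎

### 3.3 Realising a prescribed curve

**Theorem 3.** *Let $U\ge64n$, and let $M:\{1,2,\dots\}\to[1,\infty)$ be nonincreasing. Suppose that*
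$$M(\varepsilon)-1\le\frac n{2\varepsilon}\ \text{ for all }\varepsilon,\qquad\sum_{\varepsilon\ge1}(2\varepsilon-1)(M(\varepsilon)-1)^2\le n^2\ln(U/n).$$
*Then some set of $n$ keys from $[U]$ satisfies $M(\varepsilon)/160\le m(\varepsilon)\le3M(\varepsilon)$ for every $\varepsilon\ge1$.*

*Proof.* We use the cascade with all $\lambda_\ell=0$, and every active node gives the shorter part to its left child. An internal node is then inactive exactly when its gap is below 2, and in that case no tilt occurs in its subtree.

Let $G=\Psi^{-1}$. For a node with gap $g$ and positions $[p,p+L_\ell]$, define its *excess* at $y$ as
$$e(y)=y-p-\frac{G(y)-G(p)}{g}.$$
This is the height of the point $(G(y),y)$ above the chord of $\Psi$ on the node's interval. Let $\hat G$ and $\hat e$ be the same objects in the *ideal* cascade, where all internal nodes are active.

*Choosing the tilts.* Let $\varepsilon_\ell$ be the largest $\varepsilon$ with $M(\varepsilon)-1\ge40\cdot2^\ell$, or 0 if there is none. Put $h_\ell=2\varepsilon_\ell+1$ if $\varepsilon_\ell>0$, and $h_\ell=0$ otherwise. The first hypothesis gives $\varepsilon_\ell\le L_\ell/40$. Therefore $h_0\ge\dots\ge h_K=0$ and $h_\ell\le3\varepsilon_\ell\le L_\ell/4$.

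In the ideal cascade, the nodes of a level are horizontally scaled copies of one another. So the maximum of $\hat e$ in a node of level $\ell$ depends only on $a_\ell,\dots,a_{K-1}$, and it is 0 at the leaves. This maximum is continuous in $a_\ell$. It equals the maximum for level $\ell+1$ when $a_\ell=0$, and it is at least $a_\ell L_\ell/2$, the excess at the middle position.

Working upwards from the leaves, the intermediate value theorem provides $a_\ell\in[0,2h_\ell/L_\ell]$ for which the maximum is exactly $h_\ell$. Then $a_\ell\le12\cdot2^\ell\varepsilon_\ell/n$, and
$$\sum_\ell a_\ell^2\le\frac{144}{n^2}\sum_{\varepsilon\ge1}(2\varepsilon-1)\sum_{\ell:\,\varepsilon_\ell\ge\varepsilon}4^\ell\le\frac{144}{n^2}\sum_{\varepsilon\ge1}(2\varepsilon-1)\cdot\frac43\left(\frac{M(\varepsilon)-1}{40}\right)^2\le\frac18\ln\frac Un .$$
So Lemma 4 applies.

*Few segments suffice when $\varepsilon>\varepsilon_\ell$.* View $G$ as built from the root down, starting from a single chord. Each tilt lowers it, and the actual cascade differs from the ideal one only by omitting all tilts in some subtrees. Hence $0\le e\le\hat e\le h_\ell$ in an active node of level $\ell$, while $e=0$ in an inactive node or a leaf.

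By (3), on the interval of any node of level $\ell$, $\mathit{rank}$ exceeds the chord by an amount in $[0,2\varepsilon_\ell+2]$. The chord raised by $\varepsilon_\ell+1$ therefore has error at most $\varepsilon$. Two more segments fit $\mathit{rank}$ exactly from $W$ onwards. Thus
$$m(\varepsilon)\le2^\ell+2\qquad\text{if }\varepsilon>\varepsilon_\ell.\tag{4}$$

*Many segments are needed when $\varepsilon\le\varepsilon_\ell$.* Take a safe node of level $\ell$, with gap $g\ge8$. Let $y^*$ be an integer position with $\hat e(y^*)=h_\ell$. It is interior to the node, since $h_\ell>0$.

We claim that $y^*$ lies in no inactive descendant. Otherwise take a highest such descendant, with positions $[p',p'+L']$. Its gap is below 2 and its parent's is not, so it is a left child. Its sibling has gap below 6, so the parent's interval is shorter than $8L'$. Then
$$\hat e(p'+2L')-\hat e(y^*)>L'-8L'/g\ge0,$$
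which contradicts the maximality of $\hat e(y^*)$. Hence $G(y^*)=\hat G(y^*)$ and $e(y^*)=2\varepsilon_\ell+1$.

The keys of rank $p$, $y^*$ and $p+L_\ell$ are the floors of the corresponding values of $G$. Taking floors increases their heights above the chord by less than $1/g\le\frac18$. So the outer two have height below $\frac18$, and the middle one has height at least $2\varepsilon+1$. No line is within $\varepsilon$ of all three, and a new segment must start after the first of them and no later than the third. By Lemma 4,
$$m(\varepsilon)\ge1+2^{\ell-1}\qquad\text{if }\varepsilon\le\varepsilon_\ell.\tag{5}$$

*Conclusion.* Given $\varepsilon$, take the least $\ell$ with $\varepsilon_\ell<\varepsilon$. If $\ell=0$, then $M(\varepsilon)<41$ and $1\le m(\varepsilon)\le3$. Otherwise $20\cdot2^\ell\le M(\varepsilon)-1<40\cdot2^\ell$, while (4) and (5) give $1+2^{\ell-2}\le m(\varepsilon)\le2^\ell+2$. The claim follows in both cases. ∎

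## 4. The Taut PGM-index

We now count bits. The lower bound of [10] concerns the storage of a *given* PLA-model, whereas an index may use any model with the right error. We choose one whose segments are cheap to predict from their predecessors. We work in the word RAM with words of $\Theta(\log U)$ bits, and in external memory with pages of $B\ge2$ words.

### 4.1 Building and encoding the model

Fix an integer $\varepsilon\in[1,n]$. Let $T=T_{\varepsilon/4}$, $V=V(\varepsilon/4)$ and $G=T^{-1}$. Choose $\delta\in(\varepsilon/16,\varepsilon/8]$ so that $n/\delta$ is a power of two.

**Pieces.** Starting from $[0,n]$, recursively halve an interval of length $L$ as long as $L>\delta$ and $L\theta>\delta$, where $\theta$ is the slope variation of $G$ in its interior. Let $0=y_0<\dots<y_P=n$ be the resulting endpoints. The $r$th *piece* is $[y_{r-1},y_r]$, and we write $L_r=y_r-y_{r-1}$ and $x_r=G(y_r)$.

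**Rounding.** Let $\mu_r$ be the smallest slope of $G$ on the one or two pieces with endpoint $y_r$. Let $\tau_r$ be the power of two in $(\delta\mu_r/4,\ \delta\mu_r/2]$. Set $\tilde x_0=k_0$ and, for $r\ge1$, let $\tilde x_r$ be $x_r$ rounded down to a multiple of $\tau_r$. Since $x_r-x_{r-1}\ge\delta\mu_r$, we have $x_{r-1}<\tilde x_r\le x_r$.

Let $\tilde T$ interpolate the points $(\tilde x_r,y_r)$ and equal $n$ beyond $\tilde x_P$. The index predicts $\tilde T(x)+\frac12$ for $x\ge k_0$, and 0 for $x<k_0$.

**Encoding.** We store $n$, $\delta$, $P$, $\tau_1$ and the first two points explicitly. For $r\ge2$, put $q_r=L_r/L_{r-1}$ and extrapolate the previous segment to the abscissa
$$\pi_r=\tilde x_{r-1}+q_r(\tilde x_{r-1}-\tilde x_{r-2}).$$
The $r$th record consists of the three integers
$$\log_2q_r,\qquad\log_2(\tau_r/\tau_{r-1}),\qquad z_r=\tilde x_r/\tau_r-\lfloor\pi_r/\tau_r\rfloor .$$
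Each is written in a signed Elias code, which takes $O(\log(2+|z|))$ bits for an integer $z$. The points can be recovered from the records from left to right.

**Searching.** We group consecutive records into chunks of $\Theta(\log U)$ bits. For each chunk we save its offset, the two preceding points and the preceding $\tau_r$. The saved abscissae are indexed by a B-tree. A query finds its chunk and decodes it.

**Theorem 4.** *Without accessing the keys, the Taut PGM-index returns $\mathit{rank}(x)$ within $\varepsilon$ for every $x\in[U]$, in $O(\log U)$ time and $O(1+\log_B(n/\varepsilon))$ I/Os. It takes $O(V+\sqrt{nV/\varepsilon}+\log U)$ bits, where $V=V(\varepsilon/4)$. In particular, for every key set there are $v_0,v_1,\ldots\ge0$ with $\sum_jv_j\le D$ such that the index with error $2^j\le n$ takes*
$$O\!\left(\frac n{2^j}\left(v_j+\sqrt{v_j}\right)+\log U\right)\text{ bits.}$$

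*Proof.* *Error.* Over each piece, $T$ is within $\delta$ of its chord. This follows from monotonicity if $L_r=\delta$, and from Lemma 2 otherwise.

Let $x=(1-t)\tilde x_{r-1}+t\tilde x_r$ with $t\in[0,1]$, and put $x'=(1-t)x_{r-1}+tx_r\ge x$. Then $\tilde T(x)$ is the value at $x'$ of the chord over piece $r$, so $|\tilde T(x)-T(x')|\le\delta$.

The part of $[x,x']$ to the right of $x_{r-1}$ lies over piece $r$ and has length at most $\max(\tau_{r-1},\tau_r)$. The part to the left lies over piece $r-1$ and has length at most $\tau_{r-1}$. By the choice of the $\tau$'s, $T$ rises by at most $\delta/2$ on each part. It also rises by at most $\delta/2$ beyond $\tilde x_P$. Hence $|\tilde T-T|\le2\delta\le\varepsilon/4$, and so $|\tilde T-F|\le\varepsilon/2$. The prediction errs by at most $\varepsilon/2+1/2\le\varepsilon$.

*Number of pieces.* A halved interval of length $2^i\delta$ has $\theta>2^{-i}$, so there are at most $\min\{n/(2^i\delta),\ 2^iV\}$ such intervals. Summing two geometric series gives $P\le1+4\sqrt{nV/\delta}$.

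*Length of the records.* Let $\omega_r$ be the slope variation of $G$ inside the union of those pieces among $r-2,\dots,r+1$ that exist. Then $\sum_r\omega_r\le4V$. If $\mu$ is the smallest slope on this union, all its slopes lie in $[\mu,\mu e^{\omega_r}]$. So $\tau_{r-2}$, $\tau_{r-1}$ and $\tau_r$ lie in $(\delta\mu/4,\ \delta\mu e^{\omega_r}/2]$.

Comparing the mean slopes of pieces $r-1$ and $r$ gives
$$|x_r-x_{r-1}-q_r(x_{r-1}-x_{r-2})|\le L_r\mu(e^{\omega_r}-1)\le L_r\,\mu\,\omega_re^{\omega_r}.$$
Rounding changes the left-hand side by at most $(1+q_r)\delta\mu e^{\omega_r}$. Therefore
$$|z_r|\le1+4e^{\omega_r}\left(L_r\omega_r/\delta+1+q_r\right),$$
and the $r$th record takes $O(1+\omega_r+|\log_2q_r|+\sqrt{L_r\omega_r/\delta})$ bits.

The number $|\log_2q_r|$ is the difference in depth between two consecutive leaves of the halving tree. These differences sum to at most twice the number of edges, which is less than $4P$. By Cauchy–Schwarz, $\sum_r\sqrt{L_r\omega_r/\delta}\le\sqrt{4nV/\delta}$. So all records together take $O(1+V+\sqrt{nV/\varepsilon})$ bits.

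*Queries.* By Lemma 1 the slopes of $G$ lie in $[1,U]$, so $\tau_r>1/64$. Hence every number used by the decoder, and every record, has $O(\log U)$ bits. The saved data and the B-tree take $O(1)$ words per chunk. This multiplies the space by a constant and adds $O(\log U)$ bits. There are at most $P\le16n/\varepsilon$ chunks, and each occupies $O(1)$ words and is decoded in $O(\log U)$ time. The query bounds follow.

*All scales together.* Put $v_j=2^jV(2^j/4)/(8n)$. Since $V$ is nonincreasing, $nv_j$ is at most its integral over $[2^j/8,\,2^j/4]$. These intervals have disjoint interiors, so Theorem 1 gives $\sum_jv_j\le D$. ∎

As usual, a binary search among $O(\varepsilon)$ keys turns the prediction into the exact rank.

### 4.2 Optimality among all models

A *decoder* is an arbitrary map from bit strings to functions $f:[U]\to\mathbb R$. A string *describes* a key set with error $\varepsilon$ if its function is within $\varepsilon$ of $\mathit{rank}$ on all of $[U]$. This covers trees, splines, neural networks and any other model, with no limit on the running time.

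**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $n\ge8$ and $U\ge64n$. For each $j\ge0$ with $2^j\le n/8$, fix a decoder and a number $v_j\ge0$, with $\sum_jv_j\le\ln(U/n)$. Then there is one set of $n$ keys from $[U]$ such that, for all these $j$, every string that describes it with error $2^j$ under the $j$th decoder has length at least*
$$c\,\frac n{2^j}\left(v_j+\sqrt{v_j}\right)-\log_2\log_2n-O(1).$$

*Proof.* We use the cascade with independent, uniformly random zooms and tilts. Each scale $\varepsilon=2^j$ is assigned a level $\ell$ as follows.

- If $v_j\ge8$, take the level with $L_\ell=4\varepsilon$ and set $\lambda_\ell=\lfloor v_j/8\rfloor$.
- If $v_j<8$, take the deepest level with $16\varepsilon/L_\ell\le\sqrt{v_j/32}$, and request that $a_\ell\ge16\varepsilon/L_\ell$. This request is below $\frac12$, so $\ell<K$. The choice of the deepest level gives $2^\ell=\Omega((n/\varepsilon)\sqrt{v_j})$. If no level qualifies, then $(n/\varepsilon)\sqrt{v_j}=O(1)$ and there is nothing to prove for this $j$.

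Let $a_\ell$ be the largest request made at level $\ell$, and let all unset parameters be 0. Then $\sum_\ell(\lambda_\ell+a_\ell^2)\le\sum_jv_j/8$, so Lemma 4 applies.

Fix a scale $\varepsilon=2^j$, its level $\ell$, and a string with function $f$. If the string describes the keys, then (3) and the bound on the slope of $\Psi$ give
$$|\Psi(x)-f(\lfloor x\rfloor)|<\varepsilon+1\le2\varepsilon\qquad\text{for all real }x\in[0,W].\tag{6}$$
Condition on the choices made above level $\ell$. This fixes the intervals of at least $2^{\ell-1}$ active nodes at level $\ell$, and the restrictions of $\Psi$ to these intervals are independent. We bound the probability that (6) holds in one such node.

*Case $v_j\ge8$.* Two outcomes that zoom into different parts have values of $\Psi$ that differ by $L_\ell=4\varepsilon$ at the right end of the earlier part. So at most one part is compatible with (6), and the probability is at most $2^{-\lambda_\ell}$.

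*Case $v_j<8$.* Condition also on the zooms at level $\ell$. Let $p$ be the first position of the node, and let $Z$ be the average of $(\Psi-p)/L_\ell$ over the kept part. If the left child receives the fraction $\varphi$, then
$$Z=\varphi\,\frac{Z_1}2+(1-\varphi)\,\frac{1+Z_2}2,$$
where $Z_1$ and $Z_2$ are the corresponding normalised averages over the whole intervals of the two children.

Reflecting the construction inside each child preserves its distribution and replaces $Z_i$ by $1-Z_i$. So, given $\varphi$, the variable $Z$ is symmetric about $\frac34-\frac\varphi2=\frac12\pm\frac{a_\ell}4$. Each of the events $Z\ge\frac12+\frac{a_\ell}4$ and $Z\le\frac12-\frac{a_\ell}4$ thus has probability at least $\frac14$. Condition (6) confines $Z$ to a fixed interval of length $4\varepsilon/L_\ell\le a_\ell/4$, which excludes one of these events. The probability is therefore at most $\frac34$.

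Multiplying over the active nodes, in both cases the string describes the keys with probability at most $2^{-t_j}$, where $t_j\ge c(n/2^j)(v_j+\sqrt{v_j})$. Fewer than $2^{t_j}/\log_2n$ strings are shorter than $t_j-\log_2\log_2n-1$, and there are fewer than $\log_2n$ scales. By the union bound, some outcome has no such short description at any scale. ∎

## 5. The multicriteria view

Call *scales* the powers of two up to $n$. A multicriteria optimiser may choose among all of them, and the previous theorems determine what it is guaranteed to find.

**Corollary 1.** *Let $U\ge64n$, put $\kappa=\ln(U/n)/\ln n$, and fix $\gamma>0$. For every set of $n$ keys from $[U]$ and all but a fraction $\gamma$ of the scales $\varepsilon$,*
$$m(\varepsilon)=O\!\left(1+\frac n\varepsilon\min\{1,\sqrt\kappa\}\right),$$
*and the Taut PGM-index takes $O((n/\varepsilon)(\kappa+\sqrt\kappa)+\log U)$ bits. Apart from additive logarithmic terms, each bound is tight on some key set at all scales up to $n/8$ simultaneously. The second is tight for any index.*

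*Proof.* The weights $2\varepsilon-1$ over the integers in $(2^{j-1},2^j]$ sum to at least $\frac34\cdot4^j$. Since $m$ is nonincreasing, Theorem 2 gives
$$\sum_j\left(\frac{2^j(m(2^j)-1)}{n}\right)^2\le\frac43\ln\frac Un.$$
Apply Markov's inequality to this sum and to $\sum_jv_j\le\ln(U/n)$ over the $\Theta(\log n)$ scales, and use (1).

For tightness, apply Theorem 3 with $M(\varepsilon)=1+\min\{1,\sqrt\kappa\}\,n/(2\varepsilon)$ for $\varepsilon\le n$ and $M(\varepsilon)=1$ beyond. Its hypotheses hold because $\sum_{\varepsilon\le n}(2\varepsilon-1)/(4\varepsilon^2)\le\ln n$. For bits, apply Theorem 5 with $v_j=\ln(U/n)/\log_2n$. ∎

| Universe size | Segments, prescribed error [12] | Segments, most scales | Bits, prescribed error [3] | Bits, most scales |
|---|---|---|---|---|
| $64n$ | $\Theta(1)$ | $\Theta(\log^{-1/2}n)$ | $\Theta(1)$ | $\Theta(\log^{-1/2}n)$ |
| $n\,2^{\sqrt{\log n}}$ | $\Theta(1)$ | $\Theta(\log^{-1/4}n)$ | $\Theta(\log^{1/2}n)$ | $\Theta(\log^{-1/4}n)$ |
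| $n^2$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(1)$ |

**Table 1.** Worst-case space per $\varepsilon$ keys, ignoring additive terms.

Thus the PGM-index is asymptotically smaller than a B-tree with pages of $\Theta(\varepsilon)$ keys, on every dataset and at most scales, exactly when $U=n^{1+o(1)}$.

For dense keys the gain holds at every large error. Suppose that a family of datasets has $U=O(n)$ and that $m(\varepsilon)/n\to\rho(\varepsilon)$ for each $\varepsilon$. Theorem 2 and Fatou's lemma give $\sum_\varepsilon\varepsilon\rho(\varepsilon)^2<\infty$. Since $\rho$ is nonincreasing, $\rho(\varepsilon)=o(1/\varepsilon)$, with no assumption of independence or finite variance.

Finally, the power laws fitted in [12] reflect those particular datasets. By Theorem 3, a space curve can have plateaus and steep drops at any prescribed errors, so long as the two inequalities hold.

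## 6. Conclusions and future work

We have determined, up to constant factors, the trade-offs between space and error that a single set of integer keys can impose, both in segments and in bits. In both cases the dataset has one budget, at most $\ln(U/n)$, which all scales must share.

Our improvements concern most scales, and they cannot be extended to an error fixed before the dataset is chosen. We have considered only distinct keys, and we have not evaluated the Taut PGM-index experimentally. It remains to find the best constant in Theorem 2, to reduce the $O(\log U)$ decoding time within the same space, and to support insertions and deletions.
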